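# A Short Proof of Adaptive Regret Bounds with One Gradient per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao and Zhang [2018] showed that one gradient query and $O(\log t)$ experts in round $t$ suffice for low regret on every interval of length $\tau$. Their bounds are $O(d\log^2 T)$ for exp-concave, $O(\log^2 T)$ for strongly convex and $O(\sqrt{\tau\log T})$ for general convex functions. They assume known bounds on the gradients and the diameter, and a known function class and curvature parameter. We give a short, self-contained proof of all three guarantees under the same assumptions, using one simpler algorithmic template in place of their algorithms. No expert is ever removed, and the weights in round $t$ sum to exactly $t$. This identity replaces the analyses of both of their meta algorithms, including coin betting. With a suitable constant parameter, we also recover their explicit bounds for every $T\ge2$.

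## 1 Introduction

In each round $t$ of online convex optimization, a learner plays a point $\mathbf x_t$ in a convex set $\mathcal D\subseteq\mathbb R^d$ and pays $f_t(\mathbf x_t)$, where the convex function $f_t$ is chosen by an adversary. When the environment changes, the learner should compete with the best point of each time interval. The *strongly adaptive regret* [Hazan and Seshadhri, 2007; Daniely *et al.*, 2015] measures this ability:

$$
\mathrm{SAR}(\tau)=\max_{[q,q+\tau-1]\subseteq[T]}\ \max_{\mathbf u\in\mathcal D}\ \sum_{t=q}^{q+\tau-1}\big(f_t(\mathbf x_t)-f_t(\mathbf u)\big).
$$

Wang *et al.* [2018] bound this quantity for three classes of functions while observing only $\nabla f_t(\mathbf x_t)$ in round $t$. Their MARSL algorithms feed surrogate losses to existing adaptive methods. The reduction is brief, but a complete proof must include the analyses of those methods. It needs exponential weighting over a changing set of experts, a data streaming rule, sleeping coin betting, three static regret theorems, and the exp-concavity of two surrogates.

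**Contribution.** We prove the same three guarantees from first principles. The algorithm is simplified along with the proof, so our theorems concern Algorithms 1 and 2 below and not the MARSL pseudocode. The assumptions, the single gradient query and the $O(\log t)$ experts are retained, and neither $T$ nor $\tau$ is known in advance. Three choices shorten the argument.

- In each round, we add one unit of weight to one expert, and we never remove an expert. The weight update preserves the total, so the whole analysis of the meta algorithm is that no weight exceeds $t$.
- For exp-concave functions, the surrogate comes from the tangent plane of $e^{-\beta f_t}$. This plane is also the factor by which weights are multiplied. We therefore need neither a quadratic approximation of $f_t$ nor a proof that the approximation is exp-concave.
- For general convex functions, one expert handles the whole interval after a short wait. There is no decomposition of the interval, no coin betting and no time-varying learning rate.

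No regret bound from the literature is used in the proofs.

## 2 Related Work

For static regret, online gradient descent (OGD) attains $O(\sqrt T)$ for convex functions [Zinkevich, 2003]. Hazan *et al.* [2007] obtain $O(\log T)$ for strongly convex functions and, with Online Newton Step (ONS), $O(d\log T)$ for exp-concave functions. Our expert update is the usual common form of these methods (see also van der Hoeven *et al.* [2018]). The telescoping and determinant arguments that we use are theirs. The tangent plane inequality is the first step in the proof of the quadratic lower bound of Hazan *et al.* [2007].

Hazan and Seshadhri [2007] introduced adaptive regret, along with expert lifetimes determined by powers of two. Zhang *et al.* [2018] extended the lifetimes to base $K$, and our Lemma 3 is a version of their covering argument. For convex functions, Daniely *et al.* [2015] proved an $O(\sqrt\tau\log T)$ bound using geometric covering intervals. Jun *et al.* [2017] improved it to $O(\sqrt{\tau\log T})$ by coin betting. Recent applications still rely on these results [Yang *et al.*, 2026]. Other routes to the convex case combine parameter-free learners [Cutkosky, 2020], or combine OGD learners with constant step sizes through the Discounted-Normal-Predictor [Kapralov and Panigrahy, 2010; Zhang *et al.*, 2022]. We borrow the use of constant step sizes from the latter works.

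The surrogate losses of Wang *et al.* [2018] derive from MetaGrad [van Erven and Koolen, 2016]. We keep the strongly convex surrogate of Wang *et al.* [2018], and our shifted linear surrogate is of the kind used by Wang *et al.* [2019]. Our weight update is Prod [Cesa-Bianchi *et al.*, 2007] with individual learning rates. Its conservation property is used by Gaillard *et al.* [2014] and Daniely *et al.* [2015]. Replenishing weights goes back to Fixed Share [Herbster and Warmuth, 1998].

The closest proof covering all three classes is that of UMA [Zhang *et al.*, 2019], which extends the weighting of MetaGrad to sleeping experts. Later one-gradient methods use a sleeping version of Adapt-ML-Prod [Zhao *et al.*, 2025; Zhang *et al.*, 2025]. UMA keeps $O(\log^2t)$ experts and adapts to unknown curvature, which we do not attempt. Even for known curvature, its argument accounts for removed experts, passes through an exp-concave quadratic surrogate, and sums over a geometric cover in the convex case. Our contribution is an arrangement of the classical ingredients in which these steps are unnecessary.

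## 3 Algorithms

We first describe the common template, and then specify it for each class of functions. All proofs are in Section 4.

Let $\|\cdot\|$ be the Euclidean norm, and let $\|\mathbf y\|_A^2=\mathbf y^\top A\mathbf y$. For $A\succ0$, let $\Pi^A_{\mathcal D}$ be the projection onto $\mathcal D$ in the norm $\|\cdot\|_A$. The learner knows the constants $G,D>0$ below and, where relevant, $\alpha>0$ or $\lambda>0$.

**Assumption 1.** *Each $f_t$ is convex and differentiable on $\mathcal D$, with $\|\nabla f_t\|\le G$.*

**Assumption 2.** *The set $\mathcal D$ is nonempty, closed and convex, with diameter at most $D$.*

**Definition 1.** *A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\mathcal D$.*

**Definition 2.** *A function $f$ is $\lambda$-strongly convex if, for all $\mathbf x,\mathbf u\in\mathcal D$,*
$$f(\mathbf x)-f(\mathbf u)\le\nabla f(\mathbf x)^\top(\mathbf x-\mathbf u)-\tfrac\lambda2\|\mathbf x-\mathbf u\|^2 .$$

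Fix an integer $K\ge2$. Every positive integer can be written uniquely as $t=aK^k+jK^{k+1}$ with integers $1\le a<K$ and $j,k\ge0$. Call $k$ the *level* of $t$, and put $n(t)=aK^k$. The choice $K=2$ gives all three rates. In that case $n(t)$ is the largest power of two dividing $t$, so it runs through $1,2,1,4,1,2,1,8,\dots$

There is one expert $E_n$ for each number $n=aK^k$. It has a fixed rate $\beta_n>0$, and it stores a weight $w_n$, a point $\mathbf y_n$ and a matrix $A_n$. With $\mathbf g_t=\nabla f_t(\mathbf x_t)$, define

$$z_{n,t}(\mathbf y)=\beta_n\,\mathbf g_t^\top(\mathbf x_t-\mathbf y).$$

The rates $\beta_n$, the constant $\epsilon\ge0$, the surrogates $L_{n,t}$ and the matrices $H_{n,t}$ are given in Sections 3.1–3.3.

> **Algorithm 1: The meta algorithm**
>
> For $t=1,2,\dots$:
>
> 1. If $n(t)=t$, create $E_t$ with weight $0$ and any point of $\mathcal D$.
> 2. *Refresh* $E_{n(t)}$: add $1$ to its weight, and set its matrix to $\epsilon I$.
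> 3. Play $\mathbf x_t=\sum_n\beta_nw_n\mathbf y_n\big/\sum_n\beta_nw_n$, and query $\mathbf g_t$.
> 4. For every existing expert, set $w_n\leftarrow w_n\big(1+z_{n,t}(\mathbf y_n)\big)$, and then run Algorithm 2.

> **Algorithm 2: The update of expert $E_n$ in round $t$**
>
> 1. Set $\mathbf v_{n,t}=\nabla L_{n,t}(\mathbf y_n)$ and $A_n\leftarrow A_n+H_{n,t}$.
> 2. Set $\mathbf y_n\leftarrow\Pi_{\mathcal D}^{A_n}\big(\mathbf y_n-A_n^{-1}\mathbf v_{n,t}\big)$.

The expert with index $n=aK^k$ is created in round $n$, and is refreshed in rounds $n,\ n+K^{k+1},\ n+2K^{k+1},\dots$ Hence at most $(K-1)(\lfloor\log_Kt\rfloor+1)$ experts exist in round $t$.

When one expert is under discussion, we drop the index $n$, and write $\mathbf y_t$ for its point in step 3 of round $t$. In all three cases, every expert will satisfy two conditions in every round:

- **(C1)** $\beta GD<1$ and $-L_t(\mathbf y_t)\le\ln\big(1+z_t(\mathbf y_t)\big)$.
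- **(C2)** $H_t\succeq0$, $\ \epsilon I+H_t\succ0$, and for all $\mathbf u\in\mathcal D$,
$$L_t(\mathbf y_t)-L_t(\mathbf u)\le\mathbf v_t^\top(\mathbf y_t-\mathbf u)-\tfrac12\|\mathbf y_t-\mathbf u\|_{H_t}^2 .$$

The next two lemmas hold under Assumptions 1 and 2 and these conditions.

**Lemma 1.** *After step 2 and after step 4 of round $t$, the weights are positive and sum to $t$.*

**Lemma 2.** *Suppose an expert is refreshed in round $p\le s$, and no refresh in rounds $p+1,\dots,s$ changes its matrix. Put $A_t=\epsilon I+\sum_{i=p}^tH_i$. Then for all $\mathbf u\in\mathcal D$,*

$$-\sum_{t=p}^sL_t(\mathbf u)\le\ln s+\frac{\epsilon D^2}2+\frac12\sum_{t=p}^s\mathbf v_t^\top A_t^{-1}\mathbf v_t .$$

Call $[p,s]$ a *run* if $E_{n(p)}$ is not refreshed in rounds $p+1,\dots,s$. Lemma 2 applies to every run. The last lemma is needed only for exp-concave and strongly convex functions.

**Lemma 3.** *Every interval of length $\tau$ in $[T]$ can be partitioned into at most $m$ runs, where*
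$$m=1+\min\big\{\lceil\log_K\tau\rceil,\lfloor\log_KT\rfloor\big\}.$$

### 3.1 Exp-Concave Functions

Here the surrogate is the negative logarithm of the weight multiplier. All experts use

$$
\beta=\min\Big\{\alpha,\frac1{4GD}\Big\},\quad L_t(\mathbf y)=-\ln\big(1+z_t(\mathbf y)\big),\quad H_t=\tfrac12\mathbf v_t\mathbf v_t^\top,\quad\epsilon=\frac1{D^2}. \tag{1}
$$

Algorithm 2 is then an ONS step.

**Theorem 1.** *Under Assumptions 1 and 2, if every $f_t$ is $\alpha$-exp-concave, then Algorithm 1 with (1) and any $K\ge2$ satisfies*

$$\mathrm{SAR}(\tau)\le\frac m\beta\Big(\ln T+\frac12+d\ln(1+\tau)\Big)=O(d\log^2T).$$

### 3.2 Strongly Convex Functions

To avoid the factor $d$, we use the quadratic bound in Definition 2. All experts use

$$
\beta=\frac{\lambda}{G(G+\lambda D)},\quad L_t(\mathbf y)=-z_t(\mathbf y)+\frac{\beta\lambda}2\|\mathbf y-\mathbf x_t\|^2,\quad H_t=\beta\lambda I,\quad\epsilon=0. \tag{2}
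$$

Algorithm 2 is then an OGD step with a Euclidean projection.

**Theorem 2.** *Under Assumptions 1 and 2, if every $f_t$ is $\lambda$-strongly convex, then Algorithm 1 with (2) and any $K\ge2$ satisfies*

$$\mathrm{SAR}(\tau)\le m\,\frac{(G+\lambda D)^2}{2\lambda}\,(3\ln T+1)=O(\log^2T).$$

### 3.3 General Convex Functions

Take $K=2$. For $n=1,2,4,\dots$, expert $E_n$ uses

$$
\beta_n=\frac1{2nGD},\quad L_{n,t}(\mathbf y)=-z_{n,t}(\mathbf y)+\frac1{4n^2},\quad H_{n,t}=0,\quad\epsilon=\frac1{D^2}. \tag{3}
$$

The matrices never change. Thus $E_n$ runs OGD on the gradients $\mathbf g_t$ with the constant step size $D/(2nG)$, and a refresh only increases its weight.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with (3) and $K=2$ satisfies*

$$\mathrm{SAR}(\tau)\le2GD\sqrt{\tau(2\ln T+3)}=O\big(\sqrt{\tau\log T}\big).$$

In all three cases, the algorithm accesses $f_t$ only through $\mathbf g_t$.

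## 4 Analysis

We use one scalar estimate. The identity $z-\ln(1+z)=z^2\int_0^1\frac{r\,dr}{1+rz}$ gives

$$
\frac{z^2}4\le z-\ln(1+z)\le\frac{z^2}{2(1-\kappa)}\qquad\text{for }|z|\le\kappa<1. \tag{4}
$$

### 4.1 Proofs of the Lemmas

*Proof of Lemma 1.* We argue by induction on $t$. Step 2 adds one to the total and leaves all weights positive, so $\mathbf x_t\in\mathcal D$. Step 4 keeps them positive, because $|z_{n,t}(\mathbf y_n)|\le\beta_nGD<1$. By the definition of $\mathbf x_t$, step 4 changes the total by

$$\sum_nw_nz_{n,t}(\mathbf y_n)=\mathbf g_t^\top\sum_n\beta_nw_n(\mathbf x_t-\mathbf y_n)=0.\qquad\blacksquare$$

*Proof of Lemma 2.* The expert's weight is at least $1$ after the refresh in round $p$, and later refreshes only increase it. At the end of round $s$, it is at most $s$ by Lemma 1. Hence (C1) gives

$$
-\sum_{t=p}^sL_t(\mathbf y_t)\le\ln\prod_{t=p}^s\big(1+z_t(\mathbf y_t)\big)\le\ln s. \tag{5}
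$$

Projection onto $\mathcal D$ does not increase the distance to $\mathbf u$, so

$$\|\mathbf y_{t+1}-\mathbf u\|_{A_t}^2\le\|\mathbf y_t-\mathbf u\|_{A_t}^2-2\mathbf v_t^\top(\mathbf y_t-\mathbf u)+\mathbf v_t^\top A_t^{-1}\mathbf v_t .$$

Together with (C2) and $A_t-H_t=A_{t-1}$, this yields

$$L_t(\mathbf y_t)-L_t(\mathbf u)\le\tfrac12\|\mathbf y_t-\mathbf u\|_{A_{t-1}}^2-\tfrac12\|\mathbf y_{t+1}-\mathbf u\|_{A_t}^2+\tfrac12\mathbf v_t^\top A_t^{-1}\mathbf v_t .$$

Sum over $t\in[p,s]$, use $A_{p-1}=\epsilon I$, and add (5). $\blacksquare$

*Proof of Lemma 3.* Let $p_0$ be the first round of the interval. If $p_i$ has level $k_i$, let $p_{i+1}$ be the next multiple of $K^{k_i+1}$. The levels strictly increase, so $k_i\ge i$. Moreover,

$$K^{k_i}\le p_{i+1}-p_i<K^{k_i+1}.$$

The next refresh of $E_{n(p_i)}$ is in round $p_i+K^{k_i+1}$. Therefore, starting a new piece at each $p_i$ partitions the interval into runs. If $p_r$ is the last such point in the interval, then $K^r\le p_r\le T$. If $r\ge1$, then also $K^{r-1}\le p_r-p_{r-1}<\tau$. Thus $r+1\le m$. $\blacksquare$

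### 4.2 Proof of Theorem 1

Since $\beta\le\alpha$, the function $e^{-\beta f_t}=(e^{-\alpha f_t})^{\beta/\alpha}$ is concave. It lies below its tangent plane at $\mathbf x_t$, that is, $e^{-\beta f_t(\mathbf u)}\le e^{-\beta f_t(\mathbf x_t)}(1+z_t(\mathbf u))$. Taking logarithms,

$$
\beta\big(f_t(\mathbf x_t)-f_t(\mathbf u)\big)\le-L_t(\mathbf u). \tag{6}
$$

Condition (C1) holds by definition. As $|z_t|\le1/4$ on $\mathcal D$, the vector $\mathbf v_t=\beta\mathbf g_t/(1+z_t(\mathbf y_t))$ has norm at most $1/(3D)$. So $\xi=\mathbf v_t^\top(\mathbf y_t-\mathbf u)$ satisfies $|\xi|\le1/3$, and (4) gives (C2):

$$L_t(\mathbf y_t)-L_t(\mathbf u)=\ln\frac{1+z_t(\mathbf u)}{1+z_t(\mathbf y_t)}=\ln(1+\xi)\le\xi-\frac{\xi^2}4 .$$

Consider a run $[p,s]$ of length at most $\tau$. Taking determinants in $A_{t-1}=A_t-\frac12\mathbf v_t\mathbf v_t^\top$ gives

$$\tfrac12\mathbf v_t^\top A_t^{-1}\mathbf v_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}} .$$

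These terms sum to at most $d\ln(1+\tau)$, since $A_{p-1}=\epsilon I$ and $A_s\preceq(1+\tau)\epsilon I$. By (6) and Lemma 2, the regret on the run is at most $\big(\ln T+\frac12+d\ln(1+\tau)\big)/\beta$. Lemma 3 completes the proof. $\blacksquare$

### 4.3 Proof of Theorem 2

Definition 2 gives (6) for the surrogate in (2). Condition (C2) holds with equality, since $L_t$ is quadratic with Hessian $H_t$. For (C1), put $\kappa=\beta GD$, so that $1-\kappa=G/(G+\lambda D)>0$. By (4), for $\mathbf y\in\mathcal D$,

$$z_t(\mathbf y)-\ln\big(1+z_t(\mathbf y)\big)\le\frac{\beta^2G^2\|\mathbf y-\mathbf x_t\|^2}{2(1-\kappa)}=\frac{\beta\lambda}2\|\mathbf y-\mathbf x_t\|^2,$$

which is (C1).

On a run $[p,s]$, we have $\|\mathbf v_t\|\le\beta(G+\lambda D)$ and $A_t=(t-p+1)\beta\lambda I$. By (6) and Lemma 2, the regret on the run is at most

$$\frac{\ln T}\beta+\frac{(G+\lambda D)^2}{2\lambda}\sum_{j=1}^T\frac1j\le\frac{(G+\lambda D)^2}{2\lambda}(3\ln T+1).$$

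Lemma 3 completes the proof. $\blacksquare$

### 4.4 Proof of Theorem 3

Since $|z_{n,t}|\le1/(2n)\le1/2$ on $\mathcal D$, inequality (4) with $\kappa=1/2$ gives (C1). Condition (C2) holds because $L_{n,t}$ is affine.

Fix an interval $[q,s]$ of length $\tau$, a point $\mathbf u\in\mathcal D$ and a power of two $n$. Expert $E_n$ is refreshed in rounds $n,3n,5n,\dots$ Let $p$ be the first of these with $p\ge q$. Fewer than $2n$ rounds of the interval precede $p$, and each contributes at most $GD$ to the regret.

If $p\le s$, then Lemma 2 applies to all of $[p,s]$, because the matrix never changes. Using convexity and $\mathbf v_t^\top A_t^{-1}\mathbf v_t\le1/(4n^2)$, we obtain

$$\beta_n\sum_{t=p}^s\big(f_t(\mathbf x_t)-f_t(\mathbf u)\big)\le\sum_{t=p}^sz_{n,t}(\mathbf u)\le\ln T+\frac12+\frac\tau{8n^2}+\frac\tau{4n^2}.$$

Put $\Lambda=2\ln T+3$. Whether or not $p\le s$, the regret on $[q,s]$ is therefore at most

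$$GD\Big(n\Lambda+\frac{3\tau}{4n}\Big).$$

If $\tau\ge\Lambda$, choose the power of two $n=c\sqrt{\tau/\Lambda}$ with $c\in(\frac12,1]$. The bound becomes $(c+\frac3{4c})GD\sqrt{\tau\Lambda}\le2GD\sqrt{\tau\Lambda}$. If $\tau<\Lambda$, the regret is at most $GD\tau\le GD\sqrt{\tau\Lambda}$. $\blacksquare$

### 4.5 Comparison with the Original Constants

The three rates are now proved. It remains to check that the explicit bounds of Wang *et al.* [2018] also follow. We read their logarithm as $\ell=\ln T$, since base two would only enlarge their bounds.

**Exp-concave functions.** Their bound is

$$(\ell+1)\Big(5\Big(\frac1{\alpha^{ec}}+\frac54GD^2\Big)d\ell+1\Big),\qquad\alpha^{ec}=\frac{\gamma}{(1+\gamma GD)^2},$$

where $\gamma=\beta/2$ for the $\beta$ in (1). It presupposes $T\ge2$, because at $T=1$ it equals $1$ whatever the scale of the losses. For $T\ge2$ and any $K$, we have $m\le2(\ell+1)$, $\frac12\le\ell$ and $\ln(1+\tau)\le2\ell$. The bound of Theorem 1 is thus at most $8d\ell(\ell+1)/\beta\le4d\ell(\ell+1)/\alpha^{ec}$, which is smaller than theirs.

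**Strongly convex functions.** Their bound is

$$(\ell+1)\Big(\frac{(G+\lambda D)^2}{2\lambda}(\ell+1)+1\Big).$$

With $K=2$, Theorem 2 gives it up to an absolute factor. To remove the factor, take $K=150>e^5$, which still uses $O(\log t)$ experts. There are three cases.

- If $m\ge2$, then $\ell\ge5(m-1)\ge3m-1$. Hence $m(3\ell+1)\le3m(\ell+1)\le(\ell+1)^2$, and Theorem 2 suffices.
- If $m=1$ and $T\ge3$, then $\ell\ge1$. Hence $3\ell+1\le(\ell+1)^2$, and Theorem 2 again suffices.
- If $T\le2$, then Definition 2 bounds the regret of each round by $\max_r(Gr-\lambda r^2/2)=G^2/(2\lambda)$, and $T\le(\ell+1)^2$.

**General convex functions.** Their bound is $2GD\sqrt\tau\big(\frac{6D}{\sqrt2-1}+8\sqrt{7\ell+5}\big)$. This exceeds the bound of Theorem 3 for every $T$.

## 5 Conclusion

We have given an elementary proof of the three one-gradient adaptive regret guarantees of Wang *et al.* [2018], under their assumptions and with $O(\log t)$ experts. Because the total weight equals the round number, the meta algorithm adds at most $\ln T$ to the usual telescoping bound of an expert. Each class of functions then needs only a choice of surrogate and a short calculation.
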